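\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\jj{\mathrm{j}}
\def\Vin{V_{\tt in}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Midpoint PID Passivity-based Control of Power Converters with Nonlinear Inductors: Periodic Orbits and Limits on the Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreschini, He, Ortega, Lu and Li proved that the midpoint discretization of PID Passivity-based Control (PID-PBC) globally stabilizes the midpoint model of a power converter, for all positive gains and all sampling times $\delta$. Their inductors and capacitors are linear, a hypothesis that continuous time PI-PBC does not need. We study how far it can be relaxed. For a lossless bank of switched inductors, whose midpoint model is exact, we prove that convergence for all gains holds if and only if the energy is quadratic. Every other strictly convex energy with invertible gradient has, for some gains, an orbit of period three or four. We then determine what survives under PI control. If the switches act only on the sources, the midpoint loop is globally asymptotically stable for every integral gain when $\delta$ times the closed-loop damping exceeds the spread of the incremental inductances and capacitances. For inductor banks this condition is also necessary in the worst case. For banks of two or more coupled inductors with scalar gains, we also find the asymptotically exact integral gain at which worst-case stability is first lost. Next, every single-switch converter with positive definite closed-loop damping, and a smooth energy with positive definite Hessian and nonzero cubic term along the input direction, has a period-three orbit for all small $\delta$ and a suitable integral gain of order $\delta^{-2}$. This holds also for the exactly sampled averaged model. Finally, in the midpoint model of the Buck-Boost converter with unconstrained duty ratio, no proportional gain is enough: for all large integral gains, an arbitrarily weak nonlinearity of the inductor can destroy global convergence of the PI loop.
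\end{abstract}

\section{Introduction}
\label{sec1}

PID-PBC regulates a power converter by closing a PID loop around an output for which the incremental model is passive \cite{SANVER,HERetal}. Its main attraction is that stability does not depend on the tuning. Sampling usually destroys this feature, but it was recovered in discrete time (DT) in \cite{MORetal}, where both the converter and the PID are discretized with the implicit midpoint rule. The resulting loop is globally stable for {\em all} positive gains and {\em all} sampling times, and it converges under the same damping condition as in continuous time (CT).

In \cite{MORetal} the stored energy is quadratic. The inductance of a real magnetic component, however, falls as its current grows. For the CT PI-PBC this makes no difference, because the passivity argument needs only convexity of the energy \cite{JAYetal}. This raises three questions about the DT design.
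\begin{enumerate}
\item[\textbf{(Q1)}] For which energies does stability for all gains survive?
\item[\textbf{(Q2)}] If it does not survive, which gains remain safe?
\item[\textbf{(Q3)}] Can the loss be compensated by fast sampling, or by strong damping?
\end{enumerate}

It is known that the usual {\em proof} does not extend. The exact energy balance of the midpoint rule relies on a quadratic energy \cite{KOTLEF}, and a single step that creates energy is displayed in \cite{EHRHOA}. Energy growth of the equivalent trapezoidal rule was observed in structural dynamics \cite{HUG}. Resonances of order three and four of the midpoint rule, applied to undamped oscillators, are studied in \cite{MANSCH,SKESRI}. For such reasons discrete gradients are preferred for general energies \cite{CELHOI,EHRHOA}. The failure of one Lyapunov function, however, does not decide the stability of a damped loop. Indeed, we shall find other Lyapunov functions. We are not aware of an earlier characterization of the admissible energies, or of an exact value for the required damping.

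Our way of disproving convergence is to construct periodic orbits. It has been used for the DT Kalman conjecture \cite{HEAetal} and for the heavy-ball method \cite{LESetal,GOUetal}. From \cite{GOUetal} we take the idea of placing an orbit on the roots of unity and interpolating a convex function through it. A different obstruction to digital PID control, which is linear and is caused by backward differences, is analyzed in \cite{LIUetal}.

Our contributions are listed below. They refer to the midpoint model of the converter, except where we say otherwise, and to energies that satisfy Assumption~\ref{ass1}.
\begin{enumerate}
\item[{\bf C1}] For a lossless inductor bank and any fixed sampling time, the conclusion of \cite{MORetal} holds {\em if and only if} the energy is quadratic.
\item[{\bf C2}] For PI control of converters whose switches act only on the sources, we give a damping condition that ensures global asymptotic stability for every integral gain. For inductor banks it is {\em necessary and sufficient} for stability with all inductances in a given range. For banks with scalar gains we also give a safe bound on the integral gain, which is asymptotically exact for two or more coupled inductors.
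\item[{\bf C3}] Fast sampling does not restore stability for all gains. Under the damping condition of \cite{MORetal} and a generic condition on a smooth energy, each single-switch converter has a period-three orbit of size $O(\delta)$ for a suitable integral gain of order $\delta^{-2}$. This is also true of the unmodified controller of \cite{MORetal} acting on the CT averaged converter.
\item[{\bf C4}] For the Buck-Boost converter with unconstrained duty ratio, no damping condition as in {\bf C2} exists. For any sampling time, any proportional gain and all large integral gains, global convergence of the PI loop has {\em zero margin} against inductor nonlinearity.
\end{enumerate}

Section~\ref{sec2} introduces the models. Contributions {\bf C1}--{\bf C4} are established in Sections~\ref{sec3}--\ref{sec6}, respectively, and Section~\ref{sec7} discusses what is left open.

\medskip
\noindent{\bf Notation.} $I_n$ is the identity matrix, $|\cdot|$ is the Euclidean norm, and $M>0$ means that $M$ is symmetric and positive definite. We write $\Delta a_k:=a_{k+1}-a_k$. The imaginary unit is $\jj$, and an overline denotes conjugation. A {\em cycle} is a nonconstant periodic solution. GAS stands for globally asymptotically stable.

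\section{Preliminaries}
\label{sec2}

In this section we write the converter and the controller of \cite{MORetal} for a convex energy, and collect the tools used later.

\subsection{CT converter models with convex energy}

The averaged model is
\begin{equation}
\label{model}
\dot x=\Big(J_0-R+\sum_{i=1}^m u_iJ_i\Big)\nabla H(x)+\Big(G_0+\sum_{i=1}^m u_iG_i\Big)E .
\end{equation}
Here $x\in\R^n$ contains fluxes and charges, $\nabla H(x)$ contains the corresponding currents and voltages, and $u\in\R^m$ contains the duty ratios. The matrices and the source vector $E$ are constant, with $J_i=-J_i^\top$ and $R=R^\top\ge0$. As in \cite{MORetal}, $u$ is not constrained. Fix an equilibrium $(x^\star,u^\star)$, and let $B$ be the matrix with columns $J_i\nabla H(x^\star)+G_iE$, which is called $g^\star$ in \cite{MORetal}.

\begin{assumption}
\label{ass1}
$H$ is $C^1$ and strictly convex, $\nabla H$ is a homeomorphism of $\R^n$, and $B$ has full column rank.
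\end{assumption}

This assumption is in force throughout. We measure all signals from their equilibrium values, and replace $H$ by the incremental energy $H(x^\star+x)-H(x^\star)-\nabla H(x^\star)^\top x$. With $h:=\nabla H$ and $J:=J_0+\sum_iu_i^\star J_i$, the model and its passive output become
\begin{equation}
\label{shifted}
\dot x=F(x,u):=A(u)h(x)+Bu,\qquad y=B^\top h(x),\qquad A(u):=J-R+\sum_{i=1}^m u_iJ_i .
\end{equation}
Let $\psi:=h^{-1}$. Then $\psi=\nabla W$, where $W(e):=e^\top\psi(e)-H(\psi(e))$ is the strictly convex {\em co-energy}, and $\psi(0)=0$, $W(0)=0$.

For matrices $0<M_-\le M_+$, let $\mathcal H(M_-,M_+)$ be the class of energies for which
$$
W(e)-\tfrac12e^\top M_-e\qquad\text{and}\qquad \tfrac12e^\top M_+e-W(e)
$$
are convex. For smooth $W$, this says that the matrix $\nabla^2W$ of incremental inductances and capacitances stays between $M_-$ and $M_+$. We call $\Lambda:=M_+-M_-$ the {\em spread}.

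The converter is {\em source-switched} if $J_1=\dots=J_m=0$, as is the Buck converter. It is an {\em inductor bank} if, in addition, $J=0$ and $B=I_n$. This describes $n$ switched legs that feed a stiff bus through possibly coupled inductors. Any invertible $B$ is reduced to $I_n$ by taking $Bu$ as input and replacing each gain $K$ by $BKB^\top$.

\subsection{The DT PID-PBC}

Let $z_k:=\frac12(x_k+x_{k+1})$ and $\zeta_k:=\frac12(\xi_k+\xi_{k+1})$, where $\xi$ is the integrator state. The midpoint model and the midpoint PID are
\begin{equation}
\label{loop}
\begin{aligned}
\Delta x_k&=\delta F(z_k,u_k),& y_k&=B^\top h(z_k),\\
\Delta \xi_k&=\delta y_k,& u_k&=-K_Py_k-K_I\zeta_k-\tfrac1\delta K_DB^\top\Delta h(x_k),
\end{aligned}
\end{equation}
with $K_P>0$, $K_I>0$ and $K_D\ge0$. Define the closed-loop damping
$$
D:=R+BK_PB^\top .
$$
For quadratic $H$, \eqref{loop} is the closed loop of \cite{MORetal}. Proposition 5.1 of that paper states that its origin is globally stable for all gains and all $\delta>0$, and that $z_k\to0$ along every solution if $D>0$.

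For comparison, the CT loop with $K_D=0$ satisfies $\frac{d}{dt}(H+\frac12\xi^\top K_I\xi)=-h^\top Dh$. Hence, by the invariance principle, $D>0$ makes it GAS whether or not $H$ is quadratic.

\subsection{Auxiliary results}

We put $e_k:=h(z_k)$ and $\sigma_k:=e_k+e_{k+1}$. The first part of the next lemma is the classical equivalence of the midpoint and trapezoidal rules.

\begin{lemma}
\label{lem1}
Let $K_D=0$.

\noindent{\bf (i)} A sequence $(z_k,\zeta_k)$ consists of the midpoints of a solution of \eqref{loop} if and only if, with $y_k=B^\top e_k$ and $u_k=-K_Py_k-K_I\zeta_k$,
\begin{equation}
\label{trap}
\Delta z_k=\tfrac\delta2\big[F(z_k,u_k)+F(z_{k+1},u_{k+1})\big],\qquad \Delta\zeta_k=\tfrac\delta2B^\top\sigma_k .
\end{equation}
Nonconstant periodic solutions of \eqref{trap} correspond to cycles.

\noindent{\bf (ii)} For an inductor bank, put $S:=\frac{\delta^2}{4}K_I$ and $P:=\frac\delta2D$. Every nonconstant periodic sequence $e_k$ that satisfies, with $z_k=\psi(e_k)$,
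\begin{equation}
\label{rec}
z_{k+1}-2z_k+z_{k-1}+S(e_{k+1}+2e_k+e_{k-1})+P(e_{k+1}-e_{k-1})=0
\end{equation}
comes from a cycle of the same period.
\end{lemma}

\begin{proof}
Along a solution, $x_k=z_k-\frac\delta2F(z_k,u_k)$ and $x_{k+1}=z_k+\frac\delta2F(z_k,u_k)$, and similarly for $\xi$. These formulas are compatible for consecutive $k$ exactly when \eqref{trap} holds. This proves {\bf (i)}.

For {\bf (ii)}, summing \eqref{rec} over a period gives $\sum e_k=0$. Therefore $\Delta\zeta_k=\frac\delta2\sigma_k$ defines a periodic sequence for any $\zeta_0$. By \eqref{rec}, the vector $\Delta z_k+P\sigma_k+\frac\delta2K_I(\zeta_k+\zeta_{k+1})$ does not depend on $k$. Choosing $\zeta_0$ so that it vanishes gives \eqref{trap}.
\end{proof}

\begin{lemma}
\label{lem2}
If $X,Y\in\R^{n\times l}$ and $X^\top Y>0$, there is $S>0$ with $SX=Y$.
\end{lemma}

\begin{proof}
Take $S=Y(X^\top Y)^{-1}Y^\top+\Pi$, where $\Pi$ is the orthogonal projection onto $\ker X^\top$. Then $SX=Y$ and $S\ge0$. If $x^\top Sx=0$, then $x=Xc$ with $Y^\top Xc=0$, so $x=0$.
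\end{proof}

The last tool is \cite[Theorem 4]{TAYetal}, with its two inequalities for each pair of points merged into one.

\begin{lemma}
\label{lem3}
Let $0<L_-<L_+$, and let $(e_k,z_k,W_k)\in\R^n\times\R^n\times\R$ be a finite family. There is an $L_-$-strongly convex function $W$ with $L_+$-Lipschitz gradient, such that $W(e_k)=W_k$ and $\nabla W(e_k)=z_k$, if and only if for all $k,l$
$$
\big|W_k-W_l-\tfrac12(z_k+z_l)^\top(e_k-e_l)\big|\le\frac{q(z_k-z_l,e_k-e_l)}{2(L_+-L_-)},
$$
where $q(z,e):=(z-L_-e)^\top(L_+e-z)$.
\end{lemma}

\section{Stability for All Gains Forces a Quadratic Energy}
\label{sec3}

In this section we answer {\bf (Q1)} for the lossless inductor bank $\dot x=u$, $y=h(x)$. Its midpoint model $\Delta x_k=\delta u_k$ is the {\em exact} zero-order hold model. Hence, the cycles below are trajectories of the sampled CT plant.

\begin{proposition}
\label{pro1}
Consider \eqref{loop} for an inductor bank with $R=0$, and fix $\delta>0$. The following statements are equivalent.

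\noindent{\bf (i)} $H$ is quadratic.

\noindent{\bf (ii)} For all $K_P>0$, $K_I>0$ and $K_D\ge0$, every solution satisfies $z_k\to0$.

\noindent{\bf (iii)} For $K_D=0$, no gains $K_P>0$, $K_I>0$ produce a cycle of period three or four.
\end{proposition}

\begin{proof}
The implication {\bf (i)}$\Rightarrow${\bf (ii)} is the result of \cite{MORetal}. If {\bf (ii)} holds and $K_D=0$, a periodic solution has $z_k\equiv0$. Then $\xi_k$, $u_k$ and $\Delta x_k$ are constant, so the solution is constant. This gives {\bf (iii)}.

Assume {\bf (iii)}. Since $R=0$, the pair $(S,P)$ ranges over all pairs of positive definite matrices. So, for no such pair does \eqref{rec} have a nonconstant solution of period three or four. We use repeatedly that $v^\top\psi(v)>0$ for $v\ne0$.

{\em Step 1: $W$ is even.} Let $v\neq0$. Substitution shows that the three-periodic sequence $(0,v,-v)$ solves \eqref{rec} if
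\begin{equation}
\label{three}
\psi(\pm v)=\pm\tfrac13Sv-Pv ,
\end{equation}
that is, if $Sv=\frac32[\psi(v)-\psi(-v)]$ and $Pv=-\frac12[\psi(v)+\psi(-v)]$. Suppose that $v^\top[\psi(v)+\psi(-v)]\ne0$. After changing the sign of $v$ if necessary, this number is negative. Lemma~\ref{lem2} then provides both $S>0$ and $P>0$, which is impossible. Hence the number vanishes for all $v$. It follows that $W(sv)-W(-sv)$ has zero derivative in $s$, so $W$ is even and $\psi$ is odd.

{\em Step 2: $W$ is homogeneous of degree two.} As $\psi$ is odd, the four-periodic sequence $(v,w,-v,-w)$ solves \eqref{rec} if
\begin{equation}
\label{four}
\psi(v)=Sv+Pw,\qquad \psi(w)=Sw-Pv .
\end{equation}
For the pair $(sv,tv)$, with $s,t>0$ and $v\ne0$, these equations read
$$
Sv=\frac{s\psi(sv)+t\psi(tv)}{s^2+t^2},\qquad Pv=\frac{t\psi(sv)-s\psi(tv)}{s^2+t^2}.
$$
By Lemma~\ref{lem2}, they have positive definite solutions whenever $v^\top\psi(sv)/s>v^\top\psi(tv)/t$. Therefore $v^\top\psi(sv)/s$ does not depend on $s>0$. Integrating, and using Step 1, we get $W(sv)=s^2W(v)$ for all real $s$. In particular, $\psi(sv)=s\psi(v)$ and $v^\top\psi(v)=2W(v)$.

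{\em Step 3: $\psi$ is linear.} Suppose that $\kappa:=w^\top\psi(v)-v^\top\psi(w)>0$ for some $v,w$. By homogeneity, $v$ and $w$ are independent. So there is $P>0$ with $v^\top Pv=w^\top Pw=\kappa/2$ and $v^\top Pw=0$. Equations \eqref{four} become $SX=Y$, with $X=[v,\ w]$ and $Y=[\psi(v)-Pw,\ \psi(w)+Pv]$, and
$$
X^\top Y=\begin{bmatrix}2W(v)&\mu\\ \mu&2W(w)\end{bmatrix},\qquad \mu:=\tfrac12\big[w^\top\psi(v)+v^\top\psi(w)\big].
$$
The convexity inequality $W(tw)\ge W(v)+\psi(v)^\top(tw-v)$ gives $t^2W(w)-t\,w^\top\psi(v)+W(v)\ge0$ for all real $t$. Hence $|w^\top\psi(v)|\le2\sqrt{W(v)W(w)}$, and the same bound holds for $v^\top\psi(w)$. These two numbers are different, so their mean $\mu$ satisfies the bound strictly. Thus $X^\top Y>0$, and Lemma~\ref{lem2} yields a cycle, which is impossible.

Since $\kappa$ changes sign when $v$ and $w$ are exchanged, $w^\top\psi(v)=v^\top\psi(w)$ for all $v,w$. The right side is linear in $v$, so $\psi$ is linear and $H$ is quadratic.
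\end{proof}

\section{Sharp Gain Bounds for Source-switched Converters}
\label{sec4}

In this section we turn to {\bf (Q2)}, for $K_D=0$ and $H\in\mathcal H(M_-,M_+)$. For a source-switched converter, \eqref{loop} gives
$$
x_k-\tfrac\delta2BK_I\xi_k=\psi(e_k)+\Big[\tfrac\delta2(D-J)+\tfrac{\delta^2}4BK_IB^\top\Big]e_k .
$$
The right side is a continuous and strongly monotone function of $e_k$, hence a homeomorphism. Consequently, the closed loop is a well-defined continuous map, and $(e_k,\zeta_k)$ are global coordinates for it.

\subsection{The damping that makes every integral gain safe}

\begin{proposition}
\label{pro2}
Consider \eqref{loop} for a source-switched converter with $K_D=0$.

\noindent{\bf (i)} If
\begin{equation}
\label{damp}
R+BK_PB^\top>\frac1\delta(M_+-M_-),
\end{equation}
the origin is GAS for every $K_I>0$ and every $H\in\mathcal H(M_-,M_+)$.

\noindent{\bf (ii)} For an inductor bank, if \eqref{damp} fails, then for $K_I=6(M_-+M_+)/\delta^2$ some $H\in\mathcal H(M_-,M_+)$ has a cycle of period three. If $\delta D-\Lambda$ has a negative eigenvalue, $H$ can be chosen smooth and the cycle exponentially stable.
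\end{proposition}

\begin{proof}
{\bf (i)} Instead of the energy, we use the {\em symmetrized co-energy}
$$
V(e,\zeta):=W(e)+W(-e)+\zeta^\top K_I\zeta ,
$$
which is positive definite and radially unbounded. Since $-e_{k+1}=e_k-\sigma_k$ and $-e_k=e_{k+1}-\sigma_k$, the definition of $\mathcal H(M_-,M_+)$ gives
\begin{align*}
W(-e_{k+1})&\le W(e_k)-z_k^\top\sigma_k+\tfrac12\sigma_k^\top M_+\sigma_k,\\
W(-e_k)&\ge W(e_{k+1})-z_{k+1}^\top\sigma_k+\tfrac12\sigma_k^\top M_-\sigma_k .
\end{align*}
Subtracting, we get $\Delta[W(e_k)+W(-e_k)]\le\sigma_k^\top\Delta z_k+\frac12\sigma_k^\top\Lambda\sigma_k$. On the other hand, \eqref{trap} reads
$$
\Delta z_k=\tfrac\delta2(J-D)\sigma_k-\tfrac\delta2BK_I(\zeta_k+\zeta_{k+1}),\qquad\Delta\zeta_k=\tfrac\delta2B^\top\sigma_k ,
$$
so $\sigma_k^\top\Delta z_k=-\frac\delta2\sigma_k^\top D\sigma_k-\Delta(\zeta_k^\top K_I\zeta_k)$. Altogether,
$$
\Delta V\le-\tfrac12\sigma_k^\top(\delta D-\Lambda)\sigma_k .
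$$
Consider a bounded solution with $\sigma_k\equiv0$. Then $\zeta_k$ is constant, and $\Delta z_k=-\delta BK_I\zeta_k$ is constant, hence zero. Thus $\zeta_k=0$, and $e_k=e_{k+1}=-e_k$ vanishes too. The invariance principle proves the claim.

{\bf (ii)} Here $D>0$. If \eqref{damp} fails, the largest eigenvalue of $(\delta D)^{-1}\Lambda$ is at least one. So there are $v\ne0$ and $\mu\in(0,1]$ with $2Pv=\mu\Lambda v$, and $v^\top\Lambda v>0$. Let $\rho:\R\to\R$ be even and $1$-Lipschitz, with $\rho(0)=0$ and $\rho(1)=\mu$. With $M:=\frac12(M_-+M_+)$, define
$$
\psi(e):=Me-\frac12\,\rho\Big(\frac{v^\top\Lambda e}{v^\top\Lambda v}\Big)\Lambda v .
$$
This map is a gradient. It defines an energy in $\mathcal H(M_-,M_+)$ because $0\le\Lambda vv^\top\Lambda/(v^\top\Lambda v)\le\Lambda$. The chosen $K_I$ gives $S=3M$, so \eqref{three} holds and there is a cycle of period three.

If $\delta D-\Lambda$ has a negative eigenvalue, then $\mu<1$. We can then take $\rho$ smooth, and constant near $0$ and $\pm1$. Small deviations from the cycle obey exactly the equations of the loop with energy $\frac12x^\top M^{-1}x$. That loop is linear, and it is GAS by {\bf (i)} with zero spread.
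\end{proof}

\begin{remark}
For $\Lambda=0$, \eqref{damp} is the damping condition of \cite{MORetal}. For a Buck converter with input voltage $\Vin$, a resistive load, a linear capacitor and incremental inductance in $[L_-,L_+]$, it reads $\delta K_P\Vin^2>L_+-L_-$. Note that it becomes {\em harder} to meet as the sampling gets faster. Also, the vector $v$ in {\bf (ii)} may be scaled freely, so the duty ratio on the cycle can be kept arbitrarily close to $u^\star$.
\end{remark}

\subsection{The first unsafe integral gain}

For fixed $K_P$ and nonzero spread, \eqref{damp} fails when $\delta$ is small. The next result says how large $K_I$ may then be.

\begin{proposition}
\label{pro3}
Consider \eqref{loop} for an inductor bank with $K_D=0$, $D=dI_n$, $K_I=k_II_n$ and $M_\pm=L_\pm I_n$, where $0<L_-<L_+$. Define
$$
\bar k:=\frac{2d}{\delta}\,\frac{\sqrt{L_+}+\sqrt{L_-}}{\sqrt{L_+}-\sqrt{L_-}}+\frac{d^2}{(\sqrt{L_+}-\sqrt{L_-})^2}.
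$$

\noindent{\bf (i)} If $k_I<\bar k$, the origin is GAS for every $H\in\mathcal H(M_-,M_+)$.

\noindent{\bf (ii)} Let $n\ge2$ and $k_I=4\delta^{-2}\sqrt{L_-L_+}\tan^2(\pi/N)$, for an integer $N\ge3$. If $k_I\ge\bar k$, some $H\in\mathcal H(M_-,M_+)$ has a cycle of period $N$.

\noindent{\bf (iii)} Let $n\ge2$, and fix $d$ and $L_\pm$. As $\delta\to0$, the infimum of the gains $k_I$ for which GAS fails for some $H\in\mathcal H(M_-,M_+)$ equals $\bar k\,(1+O(\sqrt\delta))$.
\end{proposition}

\begin{proof}
In this proof $\Lambda=L_+-L_-$ is a scalar. Put
$$
s:=\tfrac{\delta^2}4k_I,\qquad p:=\tfrac\delta2d,\qquad \ell:=\sqrt{L_-L_+},\qquad c:=L_-+L_+-2\ell .
$$
Then $k_I<\bar k$ is equivalent to $cs<p(p+\Lambda)$, and $q(z,e)=c\,z^\top e-|z-\ell e|^2$.

{\bf (i)} Let $\eta_k:=\frac\delta2k_I\zeta_k$ and $w_k:=\eta_k+\eta_{k+1}$. Omitting the index $k$, \eqref{trap} reads $\Delta z=-p\sigma-w$ and $\Delta\eta=s\sigma$. Hence
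$$
\sigma^\top w=\tfrac1s\Delta|\eta|^2,\qquad\sigma^\top\Delta e=\Delta|e|^2,\qquad w^\top\Delta e=2\Delta(\eta^\top e)-s|\sigma|^2 .
$$
From these identities we obtain
\begin{align*}
\sigma^\top\Delta z&=-p|\sigma|^2-\tfrac1s\Delta|\eta|^2,\\
\Delta z^\top\Delta e&=s|\sigma|^2-\Delta\big(p|e|^2+2\eta^\top e\big),\\
|\Delta z-\ell\Delta e|^2&=|p\sigma+(w+\ell\Delta e)|^2\ge p^2|\sigma|^2+2p\,\Delta\big(\tfrac1s|\eta|^2+\ell|e|^2\big).
\end{align*}
Since $H(z)=z^\top e-W(e)$, we have $\Delta H(z)=\frac12\sigma^\top\Delta z+\frac12(z_k+z_{k+1})^\top\Delta e-\Delta W(e)$. Lemma~\ref{lem3} therefore gives
$$
2\Lambda\,\Delta H(z)\le\Lambda\sigma^\top\Delta z+q(\Delta z,\Delta e).
$$
Inserting the three relations above, we find that
$$
V:=2\Lambda H(z)+(L_-+L_+)p|e|^2+2c\,\eta^\top e+\frac{\Lambda+2p}{s}|\eta|^2
$$
satisfies $\Delta V\le-[p(p+\Lambda)-cs]\,|\sigma|^2$. The last three terms of $V$ form a positive definite quadratic form, because $c^2s<cp(p+\Lambda)<(L_-+L_+)p(\Lambda+2p)$. We conclude with the invariance argument of Proposition~\ref{pro2}.

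{\bf (ii)} Identify a plane of $\R^n$ with $\mathbb C$. Let $t:=\cot(\pi/N)$, so that $st^2=\ell$, and define
$$
e_k:=\exp(2\pi\jj k/N),\qquad z_k:=(\ell+\jj pt)e_k,\qquad W_k:=0 .
$$
The left side of \eqref{rec} equals $4\sin^2(\pi/N)\,[-(\ell+\jj pt)+st^2+\jj pt]\,e_k$, which is zero. With $\vartheta:=2\pi(k-l)/N$, the condition of Lemma~\ref{lem3} is
$$
pt\,|\sin\vartheta|\le\frac2\Lambda(c\ell-p^2t^2)\sin^2\frac\vartheta2 .
$$
For distinct points this means $\Lambda pt\,|\cot(\vartheta/2)|\le c\ell-p^2t^2$. It holds because $|\cot(\vartheta/2)|\le t$ and $p(p+\Lambda)t^2\le cst^2=c\ell$. So an interpolating $W$ exists. Subtracting an affine function, we arrange $W(0)=0$ and $\nabla W(0)=0$. This shifts all the $z_k$ by one vector, which does not affect \eqref{rec}. Lemma~\ref{lem1} gives the cycle.

{\bf (iii)} The bound $\bar k$ is of order $\delta^{-1}$. So the largest $N$ allowed in {\bf (ii)} is of order $\delta^{-1/2}$. The gains that correspond to $N$ and $N+1$ enclose $\bar k$, and their ratio is $1+O(1/N)$.
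\end{proof}

\section{Periodic Orbits under Fast Sampling}
\label{sec5}

In this section we address the first half of {\bf (Q3)}. We consider an arbitrary converter \eqref{shifted} with one switch, and we allow losses, a switched interconnection and derivative action. With $Q:=\nabla^2H(0)$, we treat three closed loops.
\begin{enumerate}
\item[\textbf{(L1)}] The DT loop \eqref{loop}.
\item[\textbf{(L2)}] The CT converter \eqref{shifted} with a zero-order hold. The controller obtains $u_k$ and $\xi_{k+1}$ by solving \eqref{loop} from the measured $x_k$, so that $x_{k+1}$ in \eqref{loop} is only a prediction.
\item[\textbf{(L3)}] The same as {\bf (L2)}, but the controller uses the energy $\frac12x^\top Qx$, and infers the state $Q^{-1}h(x_k)$ from the measured currents and voltages.
\end{enumerate}
The controller in {\bf (L3)} is that of \cite{MORetal}, supplied with the exact incremental inductances and capacitances at the operating point.

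\begin{proposition}
\label{pro4}
Let $m=1$, and let $H$ be smooth near the origin, with $Q>0$ and
$$
T:=\frac{d^3}{ds^3}H(sB)\Big|_{s=0}\ne0 .
$$
Fix $K_P>0$ and $K_D\ge0$ such that $D>0$. Put $\beta:=B^\top QB$, $\gamma:=1+\beta K_D$ and $K_I:=12\gamma/(\beta\delta^2)$. For all sufficiently small $\delta$, each of the loops {\bf (L1)}--{\bf (L3)} has a cycle of period three, on which $x_k=O(\delta)$, $\xi_k=O(\delta^2)$ and, for some phase $\varphi$,
\begin{equation}
\label{amp}
u_k=U\cos\Big(\frac{2\pi k}3+\varphi\Big)+O(\delta),\qquad U=\frac{4B^\top QDQB}{|T|\,|\chi|}.
\end{equation}
Here $|\chi|=1+3\beta K_D$ for {\bf (L1)} and {\bf (L2)}, and $|\chi|=4\gamma$ for {\bf (L3)}.
\end{proposition}

\begin{proof}
{\em Step 1: scaling.} Put $x=\delta X$ and $\eta:=-K_I\xi$. Split $X=sB+w$, where $s:=B^\top QX/\beta$, $w:=\Pi X$ and $\Pi:=I_n-BB^\top Q/\beta$. The subscript ${\tt m}$ denotes the mean of two consecutive values. Taylor's formula gives
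$$
B^\top h(\delta X)=\delta\beta\,[s+\delta q_0(X)]+O(\delta^3),
$$
where $q_0$ is a quadratic form with $q_0(sB)=\tau s^2$ and $\tau:=T/(2\beta)$.

In these variables the equations of each loop extend smoothly to $\delta=0$. There, the equations of the controller reduce to the predicted increment $Bu$ and to $4\gamma u=\eta-6\gamma s$. By the implicit function theorem they have, on bounded sets and for small $\delta$, a smooth branch of solutions. It is the only branch that stays bounded as $\delta\to0$, and we use it in what follows.

The midpoint step and the exact flow both satisfy
$$
\Delta X=Bu+\delta A(u)QX_{\tt m}+O(\delta^2),
$$
and the increment predicted by each controller has the same expansion. Substituting the control law, we obtain, up to terms $O(\delta^2)$,
\begin{equation}
\label{scaled}
\gamma\Delta s=\eta_{\tt m}+\delta f,\qquad\Delta\eta=-12\gamma(s_{\tt m}+\delta q_1),\qquad\Delta w=\delta\,\Pi A(u)QX_{\tt m},
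\end{equation}
where
$$
f:=\tfrac1\beta B^\top QA(u)QX_{\tt m}-\beta K_Ps_{\tt m}-\beta K_Dq_2 .
$$
For {\bf (L1)} and {\bf (L2)}, $q_1=q_0(X_{\tt m})$ and $q_2=\Delta q_0(X)$. For {\bf (L3)}, $q_1=q_0(X)$ and $q_2=0$.

Define $\alpha\in\mathbb C$ by $(1+\jj\sqrt3)\alpha=s+\jj\eta/(\sqrt{12}\gamma)$, and let $\lambda:=\exp(-2\pi\jj/3)$. The first two equations in \eqref{scaled} become
$$
\alpha_{k+1}=\lambda\alpha_k+\delta\,\frac{f_k-\jj\sqrt{12}\,\gamma\,q_{1,k}}{\gamma(1+\jj\sqrt3)^2}+O(\delta^2).
$$
As $\lambda^3=1$, the third iterate of the closed-loop map is $(\alpha,w)\mapsto(\alpha,w)+\delta\Phi(\alpha,w)+O(\delta^2)$. By the implicit function theorem, it suffices to find a nondegenerate zero of $\Phi=(\Phi_\alpha,\Phi_w)$ with $\alpha\ne0$. The function $\Phi$ is computed along the motion for $\delta=0$, on which $w$ is constant and
$$
s_k=\re\big[(1+\jj\sqrt3)\lambda^k\alpha\big],\qquad s_{{\tt m},k}=\re(\lambda^k\alpha),\qquad u_k=\sqrt{12}\,\im(\lambda^k\alpha).
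$$
All the sums below run over $k=0,1,2$.

{\em Step 2: the component $\Phi_w$.} Since $\sum u_k=\sum s_{{\tt m},k}=\sum u_ks_{{\tt m},k}=0$, we get $\Phi_w=3\Pi(J-R)Qw$. On the subspace $B^\top Qw=0$ we have $w^\top Q\Phi_w=-3w^\top QDQw$. So $\Phi_w$ is an invertible linear function of $w$, independent of $\alpha$. It remains to study $\Phi_\alpha$ at $w=0$.

{\em Step 3: the component $\Phi_\alpha$.} At $w=0$, skew-symmetry gives $f=-\rho s_{\tt m}-\beta K_Dq_2$, with $\rho:=B^\top QDQB/\beta>0$. For every $a\in\mathbb C$,
$$
\sum\lambda^{-k}\re(\lambda^ka)=\tfrac32a,\qquad\sum\lambda^{-k}\big[\re(\lambda^ka)\big]^2=\tfrac34\overline a^2 .
$$
Using $(1-\jj\sqrt3)^2=4\lambda$ and $\lambda^2-\lambda=\jj\sqrt3$, we deduce
$$
\sum\lambda^{-k}s_{{\tt m},k}^2=\tfrac34\overline\alpha^2,\qquad\sum\lambda^{-k}s_k^2=3\lambda\overline\alpha^2,\qquad\sum\lambda^{-k}\Delta(s_k^2)=3\sqrt3\,\jj\,\overline\alpha^2 .
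$$
Hence $\Phi_\alpha(\alpha,0)$ is a nonzero complex constant times
$$
\sum\lambda^{-k}\big(f_k-\jj\sqrt{12}\,\gamma\,q_{1,k}\big)=-\tfrac32\big(\rho\alpha+\jj\sqrt3\,\tau\chi\,\overline\alpha^2\big),
$$
where $\chi=\gamma+2\beta K_D$ for {\bf (L1)} and {\bf (L2)}, and $\chi=4\gamma\lambda$ for {\bf (L3)}. The expression in parentheses on the right has three zeros of modulus $\rho/(\sqrt3|\tau\chi|)$. At each of them its real Jacobian determinant is $\rho^2-(2\rho)^2\ne0$. This proves that the cycle exists, and $U=\sqrt{12}\,|\alpha|$ gives \eqref{amp}.
\end{proof}

\begin{remark}
The chosen $K_I$ places the loop at the third-order resonance known from \cite{MANSCH,SKESRI}. The Jacobian determinant above is negative, so these cycles are saddles. They show that the domain of attraction contains no ball about the equilibrium of radius larger than $O(\delta)$. By \eqref{amp}, more derivative action {\em reduces} the duty ratio swing on the cycle.
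\end{remark}

\section{Application to the Buck-Boost Converter}
\label{sec6}

In this section we consider the example of \cite{MORetal}, with a linear capacitor and an inductor whose flux $\phi$ is an increasing function of the current $i$. We return to physical variables. Let $v$ be the output voltage, $w:=v+\Vin$ and $\nu:=1-u$. The model and the incremental output are
\begin{equation}
\label{bb}
\dot\phi=\Vin-\nu w,\qquad C\dot w=\nu i-\frac{w-\Vin}{r},\qquad y=w^\star i-i^\star w .
\end{equation}
For a reference $v^\star>0$ we have $i^\star=v^\star w^\star/(r\Vin)$ and $B=(w^\star,-i^\star)^\top$, whatever the characteristic $\phi(i)$. Moreover, $D>0$ for all $K_P>0$.

\subsection{Size of the period-three orbit}

With $L(i):=\phi'(i)$ we find $T=-(w^\star)^3L'(i^\star)/L(i^\star)^3$. So Proposition~\ref{pro4} applies to every smooth inductor with $L(i^\star)>0$ and $L'(i^\star)\ne0$.

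Take from the experiments of \cite{MORetal} the values $\Vin=24$\,V, $v^\star=22$\,V, $L(i^\star)=1$\,mH, $C=330\,\mu$F, $r=60\,\Omega$, $K_P=10^{-3}$ and $K_D=10^{-6}$. Suppose, for illustration, that the inductance drops by $10\%$ per ampere. Then $\beta\approx2.12\cdot10^6$, $B^\top QDQB\approx4.48\cdot10^9$ and $T\approx9.73\cdot10^9$. Formula \eqref{amp} gives $U\approx0.25$ for {\bf (L1)} and {\bf (L2)}, and $U\approx0.15$ for {\bf (L3)}. As $u^\star\approx0.48$, the duty ratio on these cycles lies inside $(0,1)$ for small $\delta$. The required $K_I$ is far above the gains used in those experiments. The cycles limit the freedom of tuning, and do not question the experiments.

\subsection{No amount of damping is enough}

Condition \eqref{damp} allows a source-switched converter with $D>0$ a positive spread, uniformly in $K_I$. We now show that the Buck-Boost converter may tolerate no spread at all, even for a fixed $K_I$. This settles the second half of {\bf (Q3)}.

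\begin{proposition}
\label{pro5}
Consider \eqref{loop} for the converter \eqref{bb}, with $K_D=0$. Fix positive values of $L$, $C$, $r$, $\Vin$, $v^\star$, $\delta$ and $K_P$. There is $K_0$ such that, for every $K_I>K_0$ and every $\varepsilon\in(0,L)$, some smooth characteristic $\phi(i)$ with $\sup_i|\phi'(i)-L|\le\varepsilon$ produces a cycle of period four.
\end{proposition}

\begin{proof}
We first construct four-periodic midpoint values $\phi_k,i_k,w_k,\nu_k$ that satisfy \eqref{trap}, and afterwards fit a characteristic through them.

{\em Step 1: harmonic balance.} Write a real four-periodic sequence as $a_k=a^0+\re(\hat a\,\jj^k)+(-1)^ka^\pi$. A relation $\Delta a_k=\frac\delta2(f_k+f_{k+1})$ is equivalent to
$$
f^0=0,\qquad a^\pi=0,\qquad\hat f=\tfrac{2\jj}\delta\hat a .
$$
Note that $f^\pi$ is unconstrained. For products,
$$
(ab)^0=a^0b^0+a^\pi b^\pi+\tfrac12\re\big(\overline{\hat a}\,\hat b\big),\qquad\widehat{ab}=a^0\hat b+b^0\hat a+a^\pi\overline{\hat b}+b^\pi\overline{\hat a}.
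$$
The controller is $\nu_k=\nu^\star+K_Py_k+K_I\zeta_k$. Since $\zeta^0$ is free, its equations amount to
$$
y^0=0,\qquad K_Py^\pi=\nu^\pi,\qquad K_P\hat y=\kappa\hat\nu,\qquad\kappa:=\frac{K_P}{K_P-\jj\delta K_I/2}.
$$
Let $\theta:=i^\star/w^\star>0$, so that $i_k=\theta w_k+y_k/w^\star$. We impose $w^\pi=0$ and
\begin{equation}
\label{flux}
\phi_k=L\big(i_k-(-1)^ki^\pi\big),
\end{equation}
whence $\phi^\pi=0$ and $\hat\phi=L\hat\imath$. The remaining equations are that of the inductor, and that of the capacitor plus $\theta$ times that of the inductor:
\begin{align*}
(\nu w)^0&=\Vin,&\widehat{\nu w}&=-\tfrac{2\jj}\delta L\hat\imath,\\
\tfrac1{w^\star}(\nu y)^0&=\tfrac1rw^0-\big(\theta+\tfrac1r\big)\Vin,&\tfrac1{w^\star}\widehat{\nu y}&=\tfrac1r\hat w+\tfrac{2\jj}\delta\big(C\hat w+\theta L\hat\imath\big).
\end{align*}

{\em Step 2: large solutions.} For a small $\mu>0$, put
$$
\nu=\frac N\mu,\qquad y=\frac{Y}{K_P\mu},\qquad w=\frac{rZ}{w^\star K_P\mu^2},\qquad N^\pi=1 .
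$$
Then $Y^0=0$, $Y^\pi=1$ and $\hat Y=\kappa\hat N$. With $\tau:=2r(C+\theta^2L)/\delta$, the equations become
\begin{equation}
\label{limit}
(NZ)^0=O(\mu),\quad\widehat{NZ}=O(\mu),\quad(NY)^0=Z^0+O(\mu),\quad\widehat{NY}=(1+\jj\tau)\hat Z+O(\mu).
\end{equation}
These are six real equations for the six real unknowns $N^0,\hat N,Z^0,\hat Z$. They are polynomial in the unknowns, in $\mu$, and in the real and imaginary parts of $\kappa$.

Set $\mu=\kappa=0$. The last two equations give $Z^0=1$ and $\hat N=(1-\jj\tau)\overline{\hat Z}$. With $\hat Z=\varrho\exp(\jj\vartheta)$ and $\varrho>0$, the first two reduce to
$$
N^0+\tfrac12\varrho^2\re\big[(1+\jj\tau)\exp(2\jj\vartheta)\big]=0,\qquad N^0\exp(2\jj\vartheta)=-(2-\jj\tau).
$$
The second equation has a nondegenerate solution $(N^0,\vartheta)$ with $N^0=\sqrt{4+\tau^2}$. The first then has a simple positive root, given by $\varrho^2=2(4+\tau^2)/(2+\tau^2)$. By this triangular structure, the Jacobian of \eqref{limit} is invertible at the solution. Hence the solution persists for $\mu<\mu_0$ and $|\kappa|<\kappa_0$, for some $\mu_0,\kappa_0>0$. We choose $K_0$ so that $K_I>K_0$ implies $|\kappa|<\kappa_0$.

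{\em Step 3: the characteristic.} The values of $Z_k$ are $Z^0\pm\re\hat Z$ for even $k$, and $Z^0\pm\im\hat Z$ for odd $k$. At $\mu=\kappa=0$ we have $\re(\hat Z^2)=-2\varrho^2/N^0\ne0$, so these two sets are disjoint. After reducing $\mu_0$ and $\kappa_0$, their distance is bounded away from zero. Since
$$
i_k=\frac{\theta r}{w^\star K_P\mu^2}Z_k+O(\mu^{-1}),
$$
the currents at even and at odd instants are separated by a distance of order $\mu^{-2}$. So there is a smooth function $g$ with $g(i_k)=(-1)^k$ and $\sup|g'|=O(\mu^2)$. The characteristic $\phi(i):=L\big(i-i^\pi g(i)\big)$ satisfies \eqref{flux}. As $i^\pi=1/(w^\star K_P\mu)$, we get $\sup|\phi'-L|=O(\mu)$, which is at most $\varepsilon$ for small $\mu$. Lemma~\ref{lem1} completes the proof.
\end{proof}

\begin{remark}
On these cycles the duty ratio is of order $1/\varepsilon$. Unlike the cycles of Propositions~\ref{pro2} and~\ref{pro4}, they cannot be kept in the physical range. Their role is to show that the global statement of \cite{MORetal}, in its own setting, admits no extension to a positive spread for this converter.
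\end{remark}

\section{Concluding Remarks and Future Research}
\label{sec7}

We have shown that the linearity of the storage elements is essential for the midpoint PID-PBC to be stable for all gains. For lossless inductor banks it is equivalent to that property. With nonlinear storage, PI control of the midpoint model of a source-switched converter remains safe under \eqref{damp}, and this condition cannot be weakened for the class as a whole. In contrast, no condition of this type holds for the Buck-Boost converter with unconstrained duty ratio.

These limits concern the midpoint rule, not digital PID-PBC in general. For $K_D=0$, replacing $h(z_k)$ by a discrete gradient, as in \cite{CELHOI,EHRHOA}, restores the energy balance of the DT model. It requires knowledge of $H$.

Three questions remain open. First, Propositions~\ref{pro2} and~\ref{pro3} do not give the entire region of safe PI gains, and we do not know the first unsafe integral gain for a single inductor. Second, our sufficient conditions exclude derivative action. Third, we do not know whether a condition like \eqref{damp} holds for the Buck-Boost converter when its duty ratio is saturated.

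\end{document}
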